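# A Preservation Theorem for Team Based CTL and LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under team semantics a CTL formula has two readings. Asynchronously, every member of the team must satisfy it on its own. Synchronously, the members move in lock step and must reach their goals at a common time. We ask which asynchronous properties can be expressed synchronously. When teams and structures may be infinite, we prove that these are exactly the properties definable from literals with conjunction, disjunction, *next* and *globally*. The same holds for TeamLTL, and adding dependence atoms and Boolean disjunction to the synchronous logic changes nothing. The translation into this fragment is effective and exponential, which is optimal. For LTL, deciding whether a formula has a synchronous counterpart is PSPACE-complete.

For finite teams in finite structures the characterisation fails in general. There we prove it for synchronous formulas without strong until, and for all formulas over terminating structures. We also show that, in this finite setting, an asynchronous formula without weak until has a synchronous counterpart if and only if it is equivalent to a formula of basic modal logic.

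## I. Introduction

Since the work of Pnueli [19] and of Clarke and Emerson [3], the logics LTL and CTL have been the standard languages for specifying reactive systems. Their formulas speak about one trace or one state at a time. Team semantics, which goes back to Hodges [8] and underlies the dependence logic of Väänänen [23], evaluates a formula on a whole collection of such objects.

Krebs, Meier and Virtema [10] brought the two subjects together by giving CTL an asynchronous and a synchronous team semantics. The asynchronous one is the classical semantics applied to each member. The synchronous one relates the members to each other. Its linear time version, TeamLTL, has since become a specification language for hyperproperties [11], [12].

On one-element teams the synchronous semantics is classical, so the synchronous logics are usually regarded as extensions of CTL and LTL. A user needs more than this. Next to a hyperproperty, one wants to state that every computation meets an ordinary specification φ. For which φ is this possible?

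The question originates in [10]. There it is shown that every φ can be handled on teams of at most k members, by a k-fold disjunction, and that the synchronous reading of EF p is not asynchronously definable. The converse separation is left as a conjecture. (In the arXiv text the labels of the two semantics are interchanged in these statements; we follow the proofs.) The comparison is taken up again in [12], and we claim no priority for the separation by this one formula. Our aim is to describe all formulas that have a synchronous counterpart.

*Related work.* Virtema et al. [24] add to TeamLTL an operator that evaluates a formula on each trace separately, and relate the resulting logics to HyperQPTL. This operator is definable with Boolean negation, but negation leads to very high undecidability [15]. Our results say exactly for which formulas the operator can be dispensed with in the absence of negation. Asynchronous variants are studied in [6] and [9], and synchronisation inside a single computation tree in [2]. Expressive completeness for modal dependence logic is proved in [7]. Coherence in first-order dependence logic, of which flatness is the simplest case, is investigated in [1].

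Our main proof uses Hintikka-style conditions and ranks for eventualities, as in the tableaux of Emerson and Halpern [5]. Bounding eventualities by pumping is familiar from prompt temporal logic [14]. Our decision procedure rests on a theorem of Pin and Weil [18]. It searches for a forbidden pattern in a backward deterministic automaton, a method used for other fragments of LTL in [20] and the work cited there.

*Results.* Let CTL(X,G) consist of the formulas built from literals with ∧, ∨, EX, AX, EG and AG, and define LTL(X,G) likewise.

1. Over arbitrary teams and structures, a CTL formula has a synchronous counterpart if and only if it is equivalent to a formula of CTL(X,G). The same holds for LTL, where arbitrary teams are the standard setting (Theorem 7). Thus TeamLTL, even with dependence atoms, can express only safety properties of individual traces, and not even all of those: p W q is out of reach.
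2. For finite teams in finite structures, the setting of [10], the characterisation holds for counterparts without strong until. It holds for all counterparts if the structures are terminating (Theorem 8).
3. In the finite setting, a formula without weak until has a synchronous counterpart if and only if it is equivalent to a modal formula (Theorem 9). The conjectured separation is the case of EF p.
4. Over arbitrary teams, it is PSPACE-complete to decide whether an LTL formula has a synchronous counterpart (Theorem 13). Eliminating the untils from a counterpart has exactly exponential cost (Theorem 14).

We do not obtain a characterisation for all formulas in the finite setting. Proposition 10 shows that the answer there must be different.

*Structure of the paper.* Section II fixes the logics, and Section III collects properties of their satisfaction relations. Section IV contains the results on expressive power, and Section V those on complexity. We close with open questions.

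## II. Preliminaries

### A. Temporal Logic

Let PROP be a finite set of proposition symbols. The *literals* are ⊤, ⊥, p and ¬p for p ∈ PROP. Formulas are given by

φ ::= literal | φ∧φ | φ∨φ | PXφ | P[φUφ] | P[φWφ],

where P ∈ {E, A}. We put PFφ := P[⊤Uφ] and PGφ := P[φW⊥]. The letter O ranges over U and W, and P[αOβ] is called an *until formula*. A formula is *U-free* if it contains neither U nor F, *W-free* if it contains neither W nor G, and *modal* if it is both. By |φ| we denote the number of distinct subformulas of φ.

A Kripke structure is a set of states with a total transition relation and a labelling by subsets of PROP. A *model* is a structure with a root from which all states are reachable, taken up to isomorphism. We identify a state with the model that it generates. There are countably many finite models. Paths are infinite and start at time 0.

The symbol ⊨ denotes classical satisfaction and entailment, and "equivalent" refers to the classical semantics. We use three standard facts.

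**(C1)** The expansion law P[αOβ] ≡ β ∨ (α ∧ PX P[αOβ]) holds. For a set Σ of formulas closed under subformulas, the *type* tp(y) is the set of formulas in Σ that are true at y. By the expansion law, the type of a state is determined by its label and the types of its successors. It can only grow when those types grow.

**(C2)** A satisfiable formula has a finite model [5]. A formula with a deterministic model has a finite deterministic model [22].

**(C3)** If a W-free formula holds in a finitely branching model y, then for some ℓ it holds in every model whose unravelling has the same first ℓ levels as that of y. This follows by induction, with König's lemma for AU. It applies in particular to negations of CTL(X,G) formulas.

### B. Team Semantics

A *team* is a family T = (w_i)_{i∈I} of states, so repetitions are allowed. A team of models is read as a team in their disjoint union. A *path choice* π for T selects a path π_i starting in w_i for every i ∈ I. The team at time t is π(t) := (π_i(t))_{i∈I}.

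**Definition (Synchronous and asynchronous semantics).** The relation ⊨ˢ is defined as follows.

- T satisfies a literal iff all its members do.
- T ⊨ˢ α∧β iff T ⊨ˢ α and T ⊨ˢ β.
- T ⊨ˢ α∨β iff T can be partitioned into T₁ ⊨ˢ α and T₂ ⊨ˢ β.

For the temporal operators, some path choice π (if P = E) or every path choice π (if P = A) must meet the following condition.

- For PXα: π(1) ⊨ˢ α.
- For P[αUβ]: there is a t with π(t) ⊨ˢ β and π(s) ⊨ˢ α for all s < t.
- For P[αWβ]: the previous condition holds, or π(s) ⊨ˢ α for all s.

We write T ⊨ᵃ φ iff every member of T satisfies φ classically.

In [10] this description of ⊨ᵃ appears as a corollary of recursive clauses. We take it as the definition.

In a *deterministic* structure every state has exactly one successor. Then E and A coincide and may be omitted, which gives LTL. Satisfaction depends only on the set of traces in the team, and ⊨ˢ is the semantics of TeamLTL [11], [24].

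We consider two *settings*. In the *unrestricted* setting, structures and teams are arbitrary. In the *finite* setting, both are finite.

**Definition.** Fix a setting. A formula θ is a *counterpart* of φ if T ⊨ᵃ φ ⇔ T ⊨ˢ θ for all teams T. We call φ *synchronisable* if it has a counterpart, and *flat* if it is its own counterpart.

## III. Properties of the Two Semantics

The first lemma is from [10]. Its proof by induction does not use finiteness.

**Lemma 1.** *Under ⊨ˢ, the empty team satisfies every formula, satisfaction passes to subteams (downward closure), and a one-element team satisfies θ iff its member does so classically.*

Hence T ⊨ˢ θ implies T ⊨ᵃ θ. Moreover, θ is a counterpart of φ iff θ is flat and equivalent to φ. Flatness is the same as preservation under the unions of teams available in the setting.

**Lemma 2.** *Every formula of CTL(X,G) is flat in both settings.*

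*Proof.* We show by induction that T ⊨ᵃ χ implies T ⊨ˢ χ. Literals and conjunctions are immediate. For a disjunction, assign each member to a disjunct that it satisfies. For EXα and EGα, let each member follow a classical witness. For AXα and AGα, take any path choice. In all four cases every member satisfies α at the relevant times, and the induction hypothesis applies. ∎

The synchronous logics are often extended by Boolean disjunction, which asks that the whole team satisfy one of the disjuncts. Another extension, proposed in [10], adds dependence atoms with arbitrary formulas as arguments. Neither affects our question.

**Lemma 3.** *In either setting, if φ has a counterpart that uses Boolean disjunction and dependence atoms, then it has one without them.*

*Proof.* Obtain θ′ from the counterpart θ by replacing the atoms with ⊤ and Boolean disjunction with ∨. Every team that satisfies θ satisfies θ′, and the two formulas agree on teams with at most one member. Hence

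T ⊨ᵃ φ ⇒ T ⊨ˢ θ ⇒ T ⊨ˢ θ′ ⇒ T ⊨ᵃ θ′ ⇒ T ⊨ᵃ φ. ∎

The next lemma connects the two settings.

**Lemma 4 (Compactness).** *Let θ be U-free and let T be a team of finite models. If every finite subteam of T satisfies θ synchronously, then so does T.*

*Proof.* We use induction on θ. Literals and conjunctions are immediate. Fix an ultrafilter on the finite subteams F of T such that each member of T lies in almost all F.

For α∨β, choose a witnessing partition of each F. Put a member of T on the side that it takes for almost all F. Every finite part of a side is contained in the same side of some F. So downward closure and the induction hypothesis apply.

Now consider X and W. The condition for αWβ fails along π iff there is a time t such that α fails at t and β fails at all times s ≤ t. By the induction hypothesis, a failure of the condition for X or W is therefore witnessed by finitely many members during finitely many steps. This settles the case P = A.

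For P = E, choose a witness π^F for each F. Let π_i(t) be the state that equals π^F_i(t) for almost all F; there are only finitely many candidates. On any finitely many members and steps, π agrees with some π^F. Hence π is a path choice and meets the condition. ∎

We next isolate what infinite teams add. For an until formula ψ = P[αOβ] we define its *unfoldings* by

- ψ⁰ := ⊥ if O = U, and ψ⁰ := PGα if O = W;
- ψⁿ⁺¹ := β ∨ (α ∧ PXψⁿ).

Classically we have ψⁿ ⊨ ψⁿ⁺¹ ⊨ ψ.

For a set Y of finite models, let ωY be the team that contains each element of Y countably infinitely often. We say that Y *forces* γ, and write Y ⊩ γ, if ωY ⊨ˢ γ.

**Lemma 5 (Forcing).** *Let Y ⊩ γ.*

*(a) If γ = α∧β, then Y ⊩ α and Y ⊩ β.*

*(b) If γ = α∨β, then Y = Y₁ ∪ Y₂ with Y₁ ⊩ α and Y₂ ⊩ β.*

*(c) If γ = PXα, then some set Y′ ⊩ α contains a successor (if P = E) or all successors (if P = A) of each y ∈ Y.*

*(d) If γ = PGα, then Y ⊩ α and Y ⊩ PXγ.*

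*(e) If γ is an until formula, then Y ⊩ γⁿ for some n.*

*Proof.* Items (a) and (d) follow directly from the semantics. For (b), every y has infinitely many copies on one of the two sides.

For (c), recall that y has finitely many successors. If P = E, then infinitely many copies of y move to the same successor. If P = A, we may send infinitely many copies to each successor. In both cases we conclude by downward closure.

For (e), let γ = P[αOβ]. Call a path choice *n-successful* if β holds at some time t < n and α holds at all earlier times. A team T satisfies γⁿ provided that some (P = E) or every (P = A) path choice for T is n-successful. This follows by induction on n. No path choice is 0-successful. In the inductive step, either T satisfies β, or T satisfies α and we pass to the tails of the path choices. The unused disjunct receives the empty team.

This proves (e) for P = E, since a witness that is not n-successful for any n witnesses γ⁰ = EGα.

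Let P = A, and suppose that Y forces no γⁿ. Then for each n there is a path choice πⁿ for ωY that is not n-successful. If O = W, we can also take π⁰ such that α fails at some time. The team ωY is a disjoint union of countably many copies of itself, so we can use πⁿ on the n-th copy. By downward closure the combined path choice violates αOβ. This contradicts Y ⊩ γ. ∎

## IV. Expressive Power

### A. Arbitrary Teams

Lemma 5(e) provides a deadline for each evaluation of an until. Below a globally operator there are infinitely many evaluations, and their deadlines need not be bounded. We show that if the team contains all finite models of a CTL formula, then each member can meet one deadline throughout.

Let [θ]_k be the result of unfolding all until formulas in θ exactly k times, from the inside out. Formally, [·]_k fixes literals and commutes with ∧, ∨ and PX. For ψ = P[αOβ] we put

ψ̂ := P[ [α]_k O [β]_k ] and [ψ]_k := ψ̂ᵏ.

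The formula [θ]_k belongs to CTL(X,G), it has O(k·|θ|) subformulas, and [θ]_k ⊨ θ.

**Theorem 6 (Interpolation).** *Let φ and θ be formulas and let k = 2^(|φ|+4|θ|). Suppose that every countable team of finite models of φ satisfies θ synchronously. Then φ ⊨ [θ]_k. The same holds if hypothesis and conclusion are both restricted to deterministic models.*

*Proof.* Suppose not. By (C2) there is a finite structure K with a state w₀ that satisfies φ but not [θ]_k. Types are taken with respect to the subformulas of φ and θ. In the deterministic case all models below are deterministic; the only construction of a new model, in Step 3, preserves this.

*Step 1: Rewinding.* For a state w of K and 0 ≤ i ≤ k, define

- B(w) := {ψ : ψ is a subformula of θ and w ⊭ [ψ]_k},
- D_i(w) := {ψ : ψ is an until subformula of θ and w ⊭ ψ̂ⁱ}.

Then D₀(w) ⊇ D₁(w) ⊇ … ⊇ D_k(w), and D_k(w) consists of the until formulas in B(w). Put

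Q_i := {(tp(w), B(w), D₀(w), D) : w is a state of K and D ⊆ D_i(w)}.

These sets are non-empty, they decrease with i, and |Q₀| ≤ k. So Q_j = Q_{j+1} for some j < k, which we fix. For every state w we can now choose a state ρ(w) such that

tp(ρ(w)) = tp(w), B(ρ(w)) = B(w), D₀(ρ(w)) = D₀(w), and D_j(w) ⊆ D_{j+1}(ρ(w)).

Informally, ρ(w) looks like w but can postpone the pending untils for one more step.

*Step 2: Obligations.* For the rest of the proof, regard G as an operator of its own that does not occur in θ, where it is written with W. Assign ordinal ranks to formulas as follows.

- Literals have rank 0.
- Each of ∧, ∨, PX and PG adds 1 to the largest rank of its arguments.
- An until adds ω to the largest rank of its arguments.

Thus every unfolding of an until formula has smaller rank than the formula itself.

The set Ob(w) of *obligations* at w consists of the following formulas:

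- (O1) the members of B(w);
- (O2) ψ⁰ for ψ ∈ D₀(w), and ψⁿ⁺¹ for ψ ∈ D_j(w) and n ≥ 0;
- (O3) PXψⁿ for n ≥ 0 and ψ = P[αOβ] ∈ D_j(w) with α ∉ B(w).

Note that ψ ∈ D_j(w) puts all unfoldings of ψ into Ob(w). Obligations have four properties.

**(H1)** *A literal in Ob(w) is false in every model of type tp(w).*

Indeed, it is ⊥, or it is a subformula of θ that is false at w.

**(H2)** *Let γ ∈ Ob(w) be a conjunction, a disjunction or an until formula, and let Y ⊩ γ. Then Y is a finite union of sets, each of which forces a formula in Ob(w) of smaller rank than γ.*

First let γ ∈ B(w). A conjunction has a conjunct in B(w), a disjunction has both disjuncts in B(w), and an until formula lies in D_k(w) ⊆ D_j(w). So Lemma 5(a), (b) or (e) applies.

Otherwise γ = ψⁿ⁺¹ with ψ = P[αOβ] ∈ D_j(w). Since ρ(w) falsifies ψ̂ʲ⁺¹, we have β ∈ B(ρ(w)) = B(w). By Lemma 5, Y is the union of a set that forces β and a set that forces both α and PXψⁿ. One of the last two formulas is in Ob(w), by (O1) or (O3).

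**(H3)** *If PXγ ∈ Ob(w), then γ ∈ Ob(v) for every successor v of ρ(w) if P = E, and for some successor v of ρ(w) if P = A.*

Under (O1) this follows from B(ρ(w)) = B(w). Under (O3), the state ρ(w) falsifies ψ̂ʲ⁺¹ and satisfies [α]_k, so it falsifies PXψ̂ʲ. Hence ψ ∈ D_j(v) for every, respectively some, successor v.

**(H4)** *Let PGα ∈ Ob(w) with α ∉ B(w), and let u be w or ρ(w). Then PGα ∈ Ob(v) for every successor v of u if P = E, and for some successor v of u if P = A.*

Here PGα = ψ⁰ for some ψ ∈ D₀(w) = D₀(u). So u falsifies PG[α]_k and satisfies [α]_k, and the expansion law applies.

*Step 3: Covers.* A *cover at w* is a finite list (Y₁,γ₁), …, (Y_m,γ_m) such that Y_i ⊩ γ_i and γ_i ∈ Ob(w) for all i, and every finite model of type tp(w) lies in some Y_i. The list is non-empty, because w itself is such a model.

By hypothesis, the set of all finite models of φ forces θ. Since θ ∈ B(w₀), this single pair is a cover at w₀. We reach a contradiction by showing that covers do not exist.

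The *weight* of a cover is the multiset of the ranks of its formulas. Weights are well-ordered by the multiset order [4], in which replacing an element by finitely many smaller ones is a decrease. Take a cover of least weight among the covers at all states, and let it be a cover at w.

No γ_i is a literal, since by (H1) that pair could be deleted. By (H2), no γ_i is a conjunction, a disjunction or an until formula. By Lemma 5(d), no γ_i has the form PGα with α ∈ B(w). So for each i one of two cases holds:

- γ_i = P_iXγ_i′ for some formula γ_i′;
- γ_i = P_iGα with α ∉ B(w), in which case we put γ_i′ := γ_i.

In both cases Y_i ⊩ P_iXγ_i′. Let Y_i′ ⊩ γ_i′ be the set given by Lemma 5(c).

Put u := w if all γ_i are G-formulas, and u := ρ(w) otherwise. By (H3) and (H4), if P_i = E then γ_i′ is an obligation at all successors of u. If P_i = A, we can choose a successor v_i of u at which γ_i′ is an obligation. For a successor v of u, let C_v be the list of those pairs (Y_i′,γ_i′) for which P_i = E or v_i = v.

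We claim that, however the v_i are chosen, *some C_v is a cover at v*. Otherwise there is, for each successor v, a finite model y_v of type tp(v) that lies in no set of C_v. Let y consist of a new root with the label of u, whose successors are the y_v. By (C1) we have tp(y) = tp(u) = tp(w), so y ∈ Y_i for some i. If P_i = E, then Y_i′ contains some y_v, and Y_i′ occurs in C_v. If P_i = A, then Y_i′ contains y_v for v = v_i, and Y_i′ occurs in that C_v. Both cases contradict the choice of y_v, which proves the claim.

If some γ_i is an X-formula, then every C_v has smaller weight than our cover, which is impossible. So every cover of least weight consists of G-formulas only, and u = w.

Write γ₁ = PGα, and call a state x a *target* if α ∈ B(x). The state w falsifies PG[α]_k. If P = A, let d be the length of a shortest path from w to a target. If P = E, every path from w meets a target, and we let d be the largest time at which a path first does so. This number is finite because K is finite. In both cases d > 0.

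Among the covers of least weight, take one with least d. If P = A, choose v₁ on a shortest path to a target. By the claim some C_v is a cover. By minimality of the weight it retains all pairs, including the first. It therefore has the same weight and a smaller value of d. This is the desired contradiction. ∎

**Theorem 7 (Preservation).** *In the unrestricted setting the following statements hold for CTL. They also hold for LTL, with LTL(X,G) in place of CTL(X,G).*

*(a) If θ is flat, then the same teams satisfy θ and [θ]_k synchronously, where k = 2^(5|θ|).*

*(b) A formula is synchronisable if and only if it is equivalent to a formula of CTL(X,G). This remains true if counterparts may use dependence atoms and Boolean disjunction.*

*Proof.* For (a), apply Theorem 6 with φ = θ. It shows that θ and [θ]_k are equivalent. Both are flat, so they hold on the same teams. Item (b) follows from (a) and Lemmas 1–3. ∎

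### B. Finite Teams

Fix a proposition symbol e that marks the end of a computation. A finite model is *terminating* if every path reaches a state labelled e and the label never changes afterwards. This is expressed by the formula

Term := AF e ∧ AG(¬e ∨ ⋀_{p∈PROP}(AG p ∨ AG ¬p)).

**Theorem 8.** *(a) In the finite setting, φ has a U-free counterpart if and only if it is equivalent to a formula of CTL(X,G).*

*(b) A formula φ has a counterpart over finite teams of terminating models if and only if it agrees with a formula of CTL(X,G) on terminating models.*

*Proof.* The directions from right to left follow from Lemma 2.

For (a), let θ be a U-free counterpart. By Lemma 4 the hypothesis of Theorem 6 holds. So φ ⊨ [θ]_k ⊨ θ, and θ is equivalent to φ by Lemma 1 and (C2).

For (b), let θ be a counterpart. Obtain θ* by replacing, from the inside out, each P[αUβ] with

P[(α ∧ (¬e ∨ β)) W β].

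We check that the two path conditions agree along any path choice for a finite team of terminating models. By a direct induction, two ended states with the same label can be exchanged in a team without affecting any formula.

Suppose that β holds at time t and α holds before t. At a time s < t, the members that have ended form a subteam of the team at time t, up to such exchanges. They satisfy β by downward closure, so ¬e ∨ β holds at time s.

Conversely, suppose that α ∧ (¬e ∨ β) holds forever. The team is finite, so at some time all members have ended, and then β holds. If instead the weak until is fulfilled by reaching β, then so is αUβ.

Thus θ* is a U-free counterpart over these teams. Lemma 4 and Theorem 6 give Term ∧ φ ⊨ [θ*]_k ⊨ θ* for a suitable k. Finally, θ* agrees with φ on terminating models. ∎

The next theorem places no restriction on the counterpart or on the finite structures.

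**Theorem 9.** *In the finite setting, a W-free formula is synchronisable if and only if it is equivalent to a modal formula. In particular, EF p and AF p are not synchronisable.*

*Proof.* Modal formulas are flat by Lemma 2. Let φ be W-free and not equivalent to a modal formula. Types now refer to the subformulas of φ.

*Step 1: Models of φ that resemble a non-model.* A *context* C is a finite labelled path, the *spine*, each state of which may have finitely many finite *side models* as further successors. Its length is |C|. The model C[y] is obtained by attaching y as a successor of the last state of the spine. If C is empty, then C[y] = y.

For every n there are n-bisimilar finite models y ⊨ φ and y′ ⊭ φ. Otherwise φ would be a finite disjunction of modal descriptions of n-bisimulation classes. Form the tree of all pairs of paths from y and y′ that have the same length, at most n, and whose i-th states are (n−i)-bisimilar for all i.

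Attaching at each leaf the last state of the first path gives a model bisimilar to y. Using the second path gives a model bisimilar to y′. Pass from one to the other by changing one leaf at a time. Some change makes φ false. This yields a context of length n and two finite models, one of which makes φ true in the context while the other makes it false.

For n ≥ 4^|φ| the pair of types along the spine repeats. So there are contexts C and D with |D| ≥ 1, and finite models s and s′, such that

CDᵐ[s] ⊨ φ and CDᵐ[s′] ⊭ φ for all m.

Let D^∞ be the finite model obtained by closing the spine of D into a cycle, and let K := C[D^∞]. Then K ⊭ φ. Otherwise (C3) would give CDᵐ[s′] ⊨ φ for large m.

By (C3) there is an ℓ ≥ 1 such that the first ℓ levels of the unravelling of s guarantee all formulas in tp(s). Let r consist of these levels, with the root of D^∞ as the only successor of each state on the last level. Then tp(r) ⊇ tp(s), so by (C1)

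K_m := CDᵐ[r] ⊨ φ.

We use only positive multiples m of ℓ. The *window* of K_m is the interval of ℓ times that starts at |C| + m|D|. These windows are pairwise disjoint. A path of K_m that does not turn into a side model of CDᵐ crosses the first ℓ levels of r during the window. It then *completes* the window by arriving at the root of D^∞.

Let x₀, x₁, … be the infinite path along the spine of K, and let h := |C| + |D|. Every state that occurs on this path from time t on occurs before time t + h. A *crowd at time t* is a finite team made up of the t-th spine states of distinct models K_m whose windows start after t. All these states have the label and the side models of x_t.

*Step 2: Large crowds behave like K.* We claim that for every formula ψ there is a number N(ψ) with the following property: if a crowd at time t has at least N(ψ) members and satisfies ψ synchronously, then x_t ⊨ ψ.

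For literals take N = 1, for ∧ the maximum of the two numbers, and for ∨ their sum. For a temporal formula take N′ + h + 1, where N′ is the maximum over its immediate subformulas.

Consider such a crowd, and count time from t onwards. Discard the members whose windows start by time t + h. There are at most h of them, and the remaining team still satisfies ψ. At any time at most one member is inside its window. The induction hypothesis therefore gives, along any path choice:

(∗) *Suppose that up to time v no member has turned into a side model or completed its window. If the team at time v satisfies an immediate subformula of ψ, then so does x_v.*

Let ψ = EXα. Either some member moves to a side model, which then satisfies α, or (∗) gives x_{t+1} ⊨ α. For ψ = AXα, send all members along the spine, and then send all of them to each side model in turn.

Let ψ = P[αOβ], and suppose that x_t ⊭ ψ. Let u ≥ t be the first time at which either x_u ⊭ α, or P = A and a side model of x_u falsifies ψ. Put u := ∞ if there is no such time. If u is finite, then u < t + h.

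By the expansion law, x_v falsifies ψ and β for all finite v with t ≤ v ≤ u. If P = E, the side models of x_v also falsify ψ for t ≤ v < u. If u = ∞, then O = U, since otherwise x_t would satisfy ψ. In that case all states on the cycle of D^∞ falsify ψ and β.

Let P = E. Take a witnessing path choice that reaches β at time t*, where t* = ∞ if α holds forever. By downward closure, every member satisfies ψ classically at all times up to t*. Hence up to time min(u, t*), which is finite, no member turns into a side model or completes its window. If t* ≤ u, then (∗) gives x_{t*} ⊨ β. If u < t*, then (∗) gives x_u ⊨ α. Both are contradictions.

Let P = A. Up to time u, let every member follow the spine, cross its window in any way, and continue along the cycle. At none of these times does the team satisfy β. This follows from (∗), unless some member has completed its window; then u = ∞ and that member falsifies β. There are three cases.

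- If u = ∞, the path choice violates αUβ.
- If x_u ⊭ α, then by (∗) the team falsifies α at time u, so αOβ is violated.
- Otherwise a side model of x_u falsifies ψ. Let one member continue along a path of this side model that violates αOβ. By downward closure the team violates αOβ as well.

Each case contradicts the assumption that the crowd satisfies ψ. This proves the claim.

Finally, suppose that θ is a counterpart of φ. Any N(θ) of the models K_m form a crowd at time 0 that satisfies θ. The claim gives K ⊨ θ, and hence K ⊨ φ, a contradiction. ∎

Otto [17] showed that it is decidable in exponential time whether a formula of the modal μ-calculus is equivalent to a modal formula. So the condition in Theorem 9 is decidable.

The restrictions in Theorem 8 cannot simply be dropped. With a strong until, finitely many members can wait for one another, and they can even take turns.

**Proposition 10.** *In the finite setting, EF EG p is flat but not equivalent to a formula of CTL(X,G). Moreover, EG(a ∧ E[(a ∨ β ∨ c) U EG c]) is flat in that setting for all proposition symbols a, c and every formula β.*

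*Proof.* Suppose that finitely many members each have a path on which p eventually holds forever. Then from some common time on, p holds on all these paths. So EF EG p is flat. All traces ∅ⁿ{p}^ω satisfy this formula while ∅^ω does not. By (C3) it is not equivalent to a formula of CTL(X,G).

For the second formula, let every member follow a classical witness for the outer EG. At any time the inner until can be met as follows. One member at a time leaves its path, follows a classical witness for the until, and then stays on a path labelled c. At each moment at most one member satisfies neither a nor c, and that member satisfies β. When the last member has arrived, the team satisfies EG c. ∎

## V. Complexity Results

In this section we work in the unrestricted setting. We first study the following problem, in which PROP is the set of symbols of the input.

> **Problem:** SYNC(LTL)
> **Input:** An LTL formula φ.
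> **Question:** Is φ synchronisable?

### A. Deciding Synchronisability

Let Γ := 2^PROP. The *X-depth* of a formula is the nesting depth of its next operators.

**Lemma 11 (Contraction).** *Let χ ∈ LTL(X,G) have X-depth d. Let z′ be a suffix of the trace z that has the same first d + 1 letters as z. Then uz ⊨ χ implies uz′ ⊨ χ for all u ∈ Γ\*.*

*Proof.* We show by induction that a subformula of X-depth d′ that holds at position m of uz also holds at position m of uz′, provided that m + d′ ≤ |u| + d. The two traces agree up to position |u| + d, which settles literals. The cases ∧, ∨ and X are immediate.

For Gα consider a position m′ ≥ m. If m′ < |u|, the induction hypothesis applies. Otherwise the suffix of uz′ at m′ is a suffix of uz at a position at least m′, so it satisfies α. ∎

For example, z = {p}ⁿ{q}{p}ⁿ∅^ω satisfies p W q, while its suffix {p}ⁿ∅^ω does not. So by Theorem 7 the safety property p W q is not synchronisable.

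For the converse direction we use the following result on finite words.

**Proposition 12** (Pin and Weil [18]; see also [13, Theorem 3]). *Let V ⊆ Γ⁺ be regular. Suppose there is an n ≥ 1 such that uxⁿv ∈ V implies uxⁿyxⁿv ∈ V for all u, v, y ∈ Γ\* and x ∈ Γ⁺. Then V is a finite union of sets of the form w₀Γ\*w₁⋯Γ\*w_r.*

**Theorem 13.** *SYNC(LTL) is PSPACE-complete.*

*Proof.* Take types with respect to the subformulas of φ. By (C1), finite words act on types in such a way that tp(wz) = w·tp(z). A *pattern* consists of types σ and τ of traces, together with words u, y ∈ Γ\* and x ∈ Γ⁺, such that

x·σ = σ, x·τ = τ, y·τ = σ, φ ∈ u·σ, and φ ∉ u·τ.

Recall that φ is a *safety* formula if every trace that falsifies φ has a prefix all of whose extensions falsify φ. We claim that φ is synchronisable iff it is a safety formula without a pattern.

Let φ be synchronisable. By Theorem 7 it is equivalent to a formula of LTL(X,G), so it is a safety formula by (C3). Given a pattern, take a trace z of type τ. Then uxⁿyxⁿz satisfies φ and uxⁿz does not. For large n this contradicts Lemma 11.

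Conversely, let φ be a safety formula without a pattern. Let V be the regular set of non-empty words that have no extension satisfying φ. Then VΓ^ω is the set of traces that falsify φ. Choose n ≥ 1 such that xⁿ acts idempotently on types for every word x.

Suppose that uxⁿyxⁿv ∉ V, say uxⁿyxⁿvz ⊨ φ. Put τ := tp(xⁿvz) and σ := xⁿy·τ. Both types are fixed by xⁿ, and φ ∈ u·σ. As there is no pattern, we have φ ∈ u·τ. Thus uxⁿvz ⊨ φ and uxⁿv ∉ V.

So Proposition 12 applies. Each set w₀Γ\*w₁⋯Γ\*w_rΓ^ω is definable from literals with ∧, X and F. By negating, we see that φ is equivalent to a formula of LTL(X,G). This proves the claim.

Safety of an LTL formula is decidable in PSPACE [21]. To find a pattern, guess σ and τ and check in PSPACE that they are types of traces [22]. Then guess x, y and u letter by letter from the right, storing only the current types. The upper bound follows from Savitch's theorem.

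For the lower bound, let q be a fresh symbol and map ψ to ψ ∧ Fq. If ψ is unsatisfiable, the result has the counterpart ⊥. If ψ is satisfiable, the result is not a safety formula, because q can be postponed arbitrarily. Unsatisfiability of LTL is PSPACE-hard [22]. ∎

### B. The Cost of the Translation

**Theorem 14.** *In the unrestricted setting, every flat CTL formula θ is equivalent to a formula of CTL(X,G) with 2^O(|θ|) subformulas, and 2^Ω(|θ|) subformulas are sometimes necessary. The same holds for LTL.*

*Proof.* The upper bound is Theorem 7(a).

For the lower bound, let n ≥ 2 and N := 2ⁿ. Let *count* be a formula of LTL(X,G) stating that the symbols c₁, …, c_n encode the current time modulo N. If the carries are shared, it needs O(n) subformulas. Put *last* := c₁ ∧ … ∧ c_n and

θ_n := count ∧ G(c₁ ∨ … ∨ c_n ∨ [¬a U last] ∨ [¬b U last]).

All models of θ_n agree on the counter, so they reach *last* simultaneously. Hence θ_n is flat. It remains flat as a CTL formula when A is put in front of every temporal operator.

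Consider the trace with a correct counter on which a holds only at time 0 and b holds only at time 2N − 2. It satisfies θ_n. Let u be its first letter, and let z and z′ be its suffixes at times 1 and N + 1. These two suffixes share their first N − 3 letters. On uz′ the symbol a holds at time 0 and b holds at time N − 2, so uz′ ⊭ θ_n.

By Lemma 11, an equivalent formula of LTL(X,G) has X-depth at least N − 3. The bound for CTL follows by restriction to deterministic models. ∎

## VI. Future Work

The main question that we leave open is to describe all flat formulas in the finite setting. By Proposition 10, such a formula can contain an arbitrary CTL formula that the members check one at a time. So we do not expect an answer as simple as Theorem 7.

In the unrestricted setting, Theorem 7 makes synchronisability of CTL formulas semi-decidable, since one can search for an equivalent formula of CTL(X,G). We do not know whether the problem is decidable.

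Lemma 3 does not cover inclusion or independence atoms [16], which are not downward closed. It would be interesting to know whether such atoms, with propositional arguments, make further formulas synchronisable. The same question can be asked for a synchronous team semantics of CTL\*.

## VII. Conclusion

Over arbitrary teams, the synchronous and the asynchronous semantics of CTL have exactly the fragment CTL(X,G) in common, and likewise for LTL. A synchronous formula that imposes no relation between the members can be rewritten so that every until is either met within an exponential deadline or, if it is weak, replaced by a globally operator. For LTL this gives a PSPACE-complete criterion for the trace properties that TeamLTL can express. In the finite setting the same description holds without strong until and over terminating structures. Beyond these cases, finite teams gain expressive power because their members can wait for each other.
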